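\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bG}{\mathbf{G}}

\title{A Sharp Logarithmic Gain Threshold for Two-Player\\ Linear-Quadratic Games with Unknown Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

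\begin{document}
\maketitle

\begin{abstract}
In a linear-quadratic discrete-time game with unknown dynamics, a feedback Nash equilibrium (FNE) can be computed from input/output data if one matrix per stage is invertible. We determine when a small input/output gain guarantees this condition, for systems of unrestricted order and costs without cross input weights. Let $\gamma$ be the cost-weighted $H_\infty$ norm of the system. For two undiscounted players and $T$ stages, the critical value of $\gamma$ is asymptotic to $\pi/\sqrt{\ln T}$ as $T\to\infty$. Below it by any fixed factor, every game has a unique FNE once $T$ is large. Above it by any fixed factor, we construct a time-invariant finite impulse response system, with one scalar input per player, whose game has no FNE. Hence no positive bound on the gain guarantees an FNE at all horizons. For a common discount factor $\delta$, the same law holds with $T$ replaced by $\min\{T,1/(1-\delta)\}$. The sufficient condition extends to individual discount factors and to $N$ players, with the constant $\pi(N-1)^{-1/4}$, and it involves only a norm computed from offline data.
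\end{abstract}

\noindent\textbf{Key words.} linear-quadratic games, feedback Nash equilibrium, unknown dynamics, small gain, triangular truncation

\section{Introduction}
A feedback Nash equilibrium (FNE) of a finite-horizon linear-quadratic (LQ) game is found by backward induction, and each step solves one linear system for the inputs of all players \cite{BO,Laine}. With a single player, the coefficient matrix of this system is positive definite. With several players it can be singular, and the equilibrium can then fail to exist. Its invertibility is therefore a standing hypothesis in work on long horizons. Salizzoni et al.\ \cite{SHK} assume it when they relate finite- and infinite-horizon equilibria, and they point out the lack of conditions on the game that ensure it. A similar hypothesis is made for receding-horizon games in \cite{SHNK}.

Huang, Yang, Cao and Mei \cite{HYCM} carry out backward induction without a model or a state. They build the $T$ coefficient matrices from offline input/output data, and their algorithm returns an FNE when all of them are invertible \cite[Theorem 3.8]{HYCM}. Their infinite-horizon theorem requires invertibility for every $T$ \cite[Theorem 4.2]{HYCM}. They also note that the players may be unable to tell whether the underlying system meets the assumptions of that theorem.

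Weak coupling is the natural way to remove such a hypothesis. Perturbation methods treat a fixed state-space model with a small parameter \cite{SB}. The closest explicit result that we know is due to Huang, Yang, Mu and Mei \cite[Theorem 3.1]{HYMM}. It gives invertibility at all horizons when $\|A\|<1$ and both $\|C\|\sum_i\|B^i\|/(1-\|A\|)$ and $\sum_i\|D^i\|$ are small relative to the cost weights. This condition refers to a particular realization, and it forces the impulse response to be small in $\ell_1$. When the dynamics are unknown, the usual measure of size is the weaker $\ell_2$ gain, or $H_\infty$ norm, whose finite-horizon version can be evaluated from data \cite{Romer}. A fixed bound on this gain ensures a unique open-loop Nash equilibrium at every horizon (Remark \ref{rem:ol}). One may expect the same for the FNE.

We show that this expectation is false, and we find the exact asymptotic trade-off between gain and horizon for two players. We consider the model of \cite{HYCM} without cross input weights. Let $\gamma$ bound the cost-weighted gain, and let $T_e=\min\{T,1/(1-\max_i\delta_i)\}$, where $\delta_i$ are the discount factors. Our contributions are the following.
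\begin{enumerate}
\item For $N$ players and small $\gamma$, we prove that the invertibility condition holds whenever $\sqrt{N-1}\,\gamma^2\ln T_e$ stays below $\pi^2$ by a fixed margin. The required smallness of $\gamma$ does not depend on the order of the system or on the dimensions of its inputs and outputs.
\item For small $\gamma$ and a common discount factor, we construct a two-player game with no FNE whenever $\gamma^2\ln T_e$ exceeds $\pi^2$ by a fixed margin. Each player has a scalar input, the references are zero, and the system is time-invariant with a finite impulse response. Its order and output dimension grow as $\gamma\to0$.
\item Consequently, the critical gain for two players with a common discount factor is $(\pi+o(1))/\sqrt{\ln T_e}$. In particular, the invertibility hypothesis of \cite{HYCM} cannot be replaced by a bound on the $H_\infty$ norm that is independent of the horizon and the discount factor. Neither can the state-space condition of \cite{HYMM}.
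\end{enumerate}

The logarithm comes from triangular truncation. Its logarithmic growth is due to Kwapie\'n and Pe{\l}czy\'nski \cite{KP}, and the constant $1/\pi$ to Angelos, Cowen and Narayan \cite{ACN}. A logarithm also appears in the perturbation theory of the Cholesky factorization \cite{DOV,EM}, which corresponds to the single-player case. There, positive definiteness keeps the pivots away from zero. In games, it has been known since Gardner and Cruz \cite{GC} and Khalil and Kokotovi\'c \cite{KK} that feedback on a fast time scale can change the game on a slow one. Our proofs measure how effects of this kind compound over many time scales. We are not aware of an earlier threshold of this type, or of an earlier nonexistence example with arbitrarily small gain.

Section \ref{sec:pre} introduces the game, the gain and two classical inequalities. Sections \ref{sec:below} and \ref{sec:above} state the existence and nonexistence theorems. Section \ref{sec:crit} derives the critical gain, and Section \ref{sec:con} lists the remaining questions. The two theorems are proved in the appendices.

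\section{Preliminaries}\label{sec:pre}
This section fixes the model and the quantities in which the results are stated. Vector norms are Euclidean and matrix norms are operator norms, unless indicated otherwise.

\subsection{Linear-Quadratic Game with Unknown Dynamics}
There are $N\ge2$ players and $T$ stages. Player $i$ chooses $u^i_t\in\mathbb R^{m_i}$, and $u_t=\col(u_t^1,\dots,u_t^N)$. The system and the costs are
\begin{align}
&x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t+Du_t,\label{sys}\\
&J^i=\frac12\sum_{t=1}^T\delta_i^{t-1}\big[(y_t-l^i_t)^\top Q^i(y_t-l_t^i)+(u^i_t)^\top R^{ii}u^i_t\big],\label{cost}
\end{align}
where $Q^i\succeq0$, $R^{ii}\succ0$, $\delta_i\in(0,1]$, and $l^i_t$ is a given reference. This is the game of \cite{HYCM} with $R^{ij}=0$ for $j\ne i$. We write $R=\diag(R^{11},\dots,R^{NN})$.

The players know neither $(A,B,C,D)$ nor the state. They know the past inputs, an offline data set, and the initial data $(u_{\rm ini},y_{\rm ini})$, which record the $T_{\rm ini}$ steps before the game. A strategy is an arbitrary map from $U_{t-1}=\col(u_{\rm ini},y_{\rm ini},u_1,\dots,u_{t-1})$ to $u_t^i$. The following assumption is in force throughout.

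\begin{assumption}[{\cite[Assumption 3.1]{HYCM}}]\label{ass}
$T_{\rm ini}$ is at least the lag of the system. For some $L>T_{\rm ini}+T$, the depth-$L$ Hankel matrix of the offline data has rank $L\sum_im_i$ plus the minimal order of the system.
\end{assumption}

Under this assumption, the data give matrices $G_t$ with $y_t=G_tU_t$ along every trajectory \cite[Section 3]{HYCM}. Each cost is thus a function of the initial data and the inputs.

\begin{definition}[Feedback Nash equilibrium, {\cite[Definition 3.2]{HYCM}}]
A strategy profile is an FNE if, for all initial data that the system can generate, all $t$ and all $u_1,\dots,u_{t-1}$, no player can lower her cost by changing her own strategies at stages $t,\dots,T$.
\end{definition}

Suppose that backward induction has determined unique affine strategies after stage $t$. Let $V^i_t(U_t)$ be the value of $J^i$ when they are used. The \emph{stage matrix} $H_t$ has the block rows
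\[
\delta_i^{1-t}\,\frac{\partial^2V^i_t}{\partial u_t^i\,\partial u_t},\qquad i=1,\dots,N.
\]
It is the matrix $\tilde H_t(P_{t+1})$ of \cite{HYCM}, and it does not depend on the references or the initial data. Each $V_t^i$ is strictly convex in $u^i_t$. The equilibrium condition at stage $t$ therefore says that $H_tu_t$ equals a given affine function of $U_{t-1}$. The \emph{invertibility condition} requires $H_T,\dots,H_1$ to be invertible. It implies that the FNE exists and is unique, and the backward algorithm of \cite{HYCM} then computes it.

\subsection{Input/Output Gain and Two Classical Lemmas}
Let $\bG$ be the block lower triangular Toeplitz matrix that maps $\col(u_1,\dots,u_T)$ to $\col(y_1,\dots,y_T)$ for zero initial data. Its $t$-th block row is given by the columns of $G_t$ that multiply $u_1,\dots,u_t$. We use $z$ for the unit delay, so the transfer function is $G(z)=D+zC(I-zA)^{-1}B$.

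\begin{definition}[Gain and effective horizon]
The $T$-stage gain and, for a stable system, the gain are
\[
\gamma_T=\max_i\big\|(I\otimes (Q^i)^{1/2})\,\bG\,(I\otimes R^{-1/2})\big\|,\qquad
\gamma_\infty=\max_i\max_{|z|=1}\big\|(Q^i)^{1/2}G(z)R^{-1/2}\big\|.
\]
The effective horizon is $T_e=\min\{T,1/(1-\max_i\delta_i)\}$, with $1/0=\infty$.
\end{definition}

Thus $\gamma_T$ is determined by the offline data and the weights, and $\gamma_T\le\gamma_\infty$ for every $T$.

The first lemma is the upper bound for triangular truncation \cite{KP,ACN}. We include a known proof by square-root factorization (see, e.g., \cite{FHU}), because we need blocks of arbitrary size.

\begin{lemma}\label{lem:tri}
The strictly lower triangular part of a $q\times q$ block matrix $X$ has norm at most $(2+\pi^{-1}\ln q)\|X\|$.
\end{lemma}
\begin{proof}
Let $(1-z)^{-1/2}=\sum_{k\ge0} b_kz^k$ and put $b_k=0$ for $k<0$. For $1\le s,t\le q$, the sum $\sum_{k=1}^qb_{s-1-k}b_{k-t}$ is $1$ if $s>t$ and $0$ otherwise. The truncation is therefore $\sum_{k=1}^q\diag_s(b_{s-1-k})\,X\diag_t(b_{k-t})$. By the Cauchy--Schwarz inequality its norm is at most $\|X\|\sum_{k<q}b_k^2$. Finally, $b_0=1$ and $b_k^2\le1/(\pi k)$ for $k\geq1$.
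\end{proof}

\begin{lemma}[Hardy's inequality, {\cite[Chapter 3]{Duren}}]\label{lem:hardy}
If $f(z)=\sum_kf_kz^k$ is analytic on $|z|\le r$, then $\sum_{k\ge1}|f_k|r^k\le\frac12\int_{|z|=r}|f'(z)|\,|dz|$.
\end{lemma}

\section{Unknown-dynamics Game below the Threshold}\label{sec:below}
Our first result replaces the $T$ invertibility tests by one inequality. It also bounds how strongly the players react to one another. In part (ii), the size of a sequence of inputs is its undiscounted $\ell_2$ norm with the weights $R^{ii}$.

\begin{theorem}\label{thm:below}
For $N\ge2$ and $0<\theta_0<\pi/2$ there are constants $\gamma_0,C_0>0$, depending only on $N$ and $\theta_0$, with the following property. Consider a $T$-stage game \eqref{sys}, \eqref{cost} with $\gamma_T\le\gamma\le\gamma_0$ and
\[
\theta:=\frac{\sqrt{N-1}}{2\pi}\,\gamma^2\ln T_e\le\theta_0 .
\]
Then (i) $\|R^{-1/2}H_tR^{-1/2}-I\|\le C_0\gamma^2\le\frac12$ for all $t$, so the invertibility condition holds and the game has a unique FNE; and (ii) if one player changes her input sequence while the others follow their FNE strategies, the change in the others' inputs is at most $\tan\theta+C_0\gamma$ times as large as her own.
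\end{theorem}
\begin{proof}
See Appendix \ref{app:A}.
\end{proof}

The tangent has a simple origin. In an FNE, a player who observes a deviation expects it to stop at once. She therefore responds to a signal that is cut off at the present stage, which is a triangular truncation. Each unit of $\ln T_e$ contributes up to $\gamma^2/(2\pi)$ to this response. The response on a slow time scale is then amplified by the responses on all faster scales. For two players, its size $p$ is bounded to leading order by the solution of
\begin{equation}\label{ode}
\frac{dp}{d\ln T_e}=\frac{\gamma^2}{2\pi}(1+p^2)
\end{equation}
that starts from $0$. This solution escapes to infinity when $\gamma^2\ln T_e=\pi^2$.

\begin{remark}
Cross weights $R^{ij}\succeq0$ can be represented by additional outputs. Theorem \ref{thm:below} then applies, provided that these outputs are counted in the gain.
\end{remark}

\section{Unknown-dynamics Game above the Threshold}\label{sec:above}
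The escape in \eqref{ode} concerns only an upper bound. Moreover, the stage matrices in Theorem \ref{thm:below} stay close to $R$. The next theorem shows that the equilibrium can nevertheless disappear just after the escape.

\begin{theorem}\label{thm:above}
For every $\eta>0$ there is $\bar\gamma>0$ with the following property. Let $0<\gamma\le\bar\gamma$, and let $\delta=1$, or let $\delta\in(0,1)$ satisfy $\gamma^2\ln\frac1{1-\delta}\ge\pi^2+\eta$. There are an integer $T_0$ with $\gamma^2\ln T_0\le\pi^2+\eta$, a finite impulse response system \eqref{sys}, and two-player costs \eqref{cost} with
\[
m_1=m_2=1,\qquad R=I,\qquad l^i_t=0,\qquad\delta_1=\delta_2=\delta,\qquad\gamma_\infty\le\gamma,
\]
such that (i) for $T<T_0$, the $T$-stage game has a unique FNE, and $\|H_t-I\|\le\gamma^2$ for all $t$; and (ii) for every $T\ge T_0$, the $T$-stage game has no FNE.
\end{theorem}
\begin{proof}
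See Appendix \ref{app:B}.
\end{proof}

The construction starts from the strategies. We give an explicit family of games whose equilibria are described by a frequency-dependent rotation. The angle of rotation is an analytic function with a small imaginary part. The required gain is controlled by this imaginary part, while the real part grows to $\pi/2$ at low frequencies. At the end of the family there is a nonzero trajectory that satisfies both players' optimality conditions without any forcing. An exponentially small change of the system lets the first-stage inputs excite this trajectory, and this makes $H_1$ singular.

The main constraint is that \eqref{sys} is time-invariant and \eqref{cost} has no terminal cost. We meet it by making the family increasing in the semidefinite order and by attaching its increments to outputs with increasing delays. Backward induction then follows the family exactly.

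\begin{remark}
A finite impulse response system is controllable, so data satisfying Assumption \ref{ass} exist for every $T$ \cite{WRMD}. The failure in part (ii) is thus not caused by a lack of data, and it covers nonlinear strategies. By part (i), the conditioning of the stage matrices at shorter horizons gives no warning of it.
\end{remark}

\section{Critical Gain and Further Analysis}\label{sec:crit}
Fix the input dimensions $m_1,m_2\geq1$. Let $\gamma_*(T,\delta)$ be the infimum of $\gamma_\infty$ over all two-player $T$-stage games \eqref{sys}, \eqref{cost} that have a stable system, the common discount factor $\delta$, and no FNE. The order and the output dimension are unrestricted.

\begin{corollary}\label{cor}
As $T_e=\min\{T,1/(1-\delta)\}\to\infty$,
\[
\gamma_*(T,\delta)=\frac{\pi+o(1)}{\sqrt{\ln T_e}} .
\]
The same holds if nonexistence of an FNE is replaced by failure of the invertibility condition.
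\end{corollary}
\begin{proof}
Put $\gamma=c/\sqrt{\ln T_e}$, which tends to $0$. For $0<c<\pi$, apply Theorem \ref{thm:below} with $\theta_0=c^2/(2\pi)$. For $c>\pi$, apply Theorem \ref{thm:above} with $\eta=c^2-\pi^2$, and add inputs that do not affect the system if $m_i>1$.
\end{proof}

\begin{remark}
The infinite-horizon theorem of \cite{HYCM} assumes the invertibility condition at all horizons. For two players with a common discount factor $\delta\uparrow1$, our theorems show that the supremum of the gain bounds that guarantee this assumption is $(\pi+o(1))/\sqrt{\ln(1/(1-\delta))}$. For $\delta=1$, no positive bound guarantees it.
\end{remark}

\begin{remark}\label{rem:ol}
The logarithm is specific to feedback information. Take $R=I$. The first-order condition of player $i$ in the open-loop game prescribes the value of $u^i+(W_iu)^i$, where $W_i$ is the matrix in \eqref{Wi} and $\|W_i\|\le\gamma_T^2$. The open-loop equilibrium therefore exists and is unique at every horizon if $\sqrt N\gamma_\infty^2<1$.
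\end{remark}

\section{Conclusion}\label{sec:con}
For two players with a common discount factor and no cross input weights, the gain that guarantees an FNE decays like $\pi/\sqrt{\ln T_e}$, and scalar inputs already attain this threshold. The result is asymptotic, and we have not estimated $\gamma_0$ or $\bar\gamma$. For a fixed number $N>2$ of players, Theorem \ref{thm:below} and the addition of idle players to our example place the constant between $\pi(N-1)^{-1/4}$ and $\pi$. Its exact value remains open. So do the thresholds for systems of bounded order, for unequal discount factors, and for cross weights that are not small.

\appendix
\section{Proof of Theorem \ref{thm:below}}\label{app:A}
\begin{proof}
Rescale the inputs so that $R=I$. The stage matrices and the dependence of the strategies on past inputs are unaffected by the references and the initial data, so we set these to zero. We may assume $\gamma>0$. The constants in $O(\cdot)$ depend only on $N$ and $\theta_0$.

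\textbf{Notation.} Matrices are partitioned into $T\times T$ blocks by stage, and triangularity refers to this partition. The strictly lower part of $X$ is $\cL(X)$. We write $X_{i\bullet}$ for the rows of player $i$, and $X_{ij}$ for the rows of player $i$ and the columns of player $j$. Let $\Delta_i=\diag_t(\delta_i^{t-1}I)$ and $X^{[i]}=\Delta_iX\Delta_i^{-1}$.

If $X$ is lower triangular, multiplying its $(s,t)$ block by $a^{s-t}$ gives a matrix polynomial in $a$ whose norm on $|a|=1$ is $\|X\|$. By the maximum principle, conjugation by $\Delta_i$ or $\Delta_i^{1/2}$ does not increase $\|X\|$. Put $\bG_i=(I\otimes(Q^i)^{1/2})\bG$ and
\begin{equation}\label{Wi}
W_i=(\bG_i^{[i]})^\top\bG_i,\qquad \widetilde W_i=\Delta_i^{1/2}W_i\Delta_i^{-1/2}.
\end{equation}
Then $\|W_i\|\le\gamma^2$. Also $0\preceq\widetilde W_i\preceq\gamma^2I$, since $\widetilde W_i$ is the Gram matrix of $\Delta_i^{1/2}\bG_i\Delta_i^{-1/2}$.

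\medskip
\textbf{(a) A triangular equation.} Assume for now that the invertibility condition holds. Let $v_t$ be $u_t$ minus the input that the FNE prescribes after $u_1,\dots,u_{t-1}$. Then $u=\Phi v$, where $\Phi$ is lower triangular with identity diagonal. Let $\phi_i$ consist of the columns of $\Phi$ that belong to player $i$, and let $\psi_i=\phi_i\Phi_{ii}^{-1}$. The gradient of $J^i$ with respect to $v^i$ is $\Delta_iZ_{i\bullet}v$, where
\[
Z_{i\bullet}=(\Phi_{ii}^{[i]})^\top\Phi_{i\bullet}+(\phi_i^{[i]})^\top W_i\Phi .
\]
By the equilibrium condition, the stage-$t$ component of this gradient vanishes whenever $v_t=\dots=v_T=0$. Hence $Z$ is upper triangular, and its diagonal blocks are the matrices $H_t$. Multiplying $Z_{i\bullet}$ on the left by $(\Phi_{ii}^{[i]})^{-\top}$ preserves both properties. Therefore
\begin{equation}\label{fix}
\Phi=I-\cL(Y),\qquad\text{where }Y_{i\bullet}=(\psi_i^{[i]})^\top W_i\Phi,
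\end{equation}
and $H_t-I$ is the $t$-th diagonal block of $Y$.

Until part (e) we also assume that
\begin{equation}\label{boot}
\|\Phi\|\le2\sqrt N\sec\theta_0,\qquad\|\Phi_{ii}^{-1}\|\le2\quad\text{for all }i.
\end{equation}
Since $Y_{i\bullet}^{[i]}=(\bG_i\psi_i)^\top(\bG_i\Phi)^{[i]}$, this gives
\begin{equation}\label{Ysmall}
Y=O(\gamma^2),\qquad Y^{[i]}_{i\bullet}=O(\gamma^2),\qquad H_t=I+O(\gamma^2).
\end{equation}

\medskip
\textbf{(b) Decomposition into time scales.} Let $q=\lceil e^{1/\gamma}\rceil$ and $\Lambda=2+\pi^{-1}\ln q=O(1/\gamma)$. At level $k\ge0$, cut $\{1,\dots,T\}$ into consecutive intervals of length $q^k$, the last of which may be shorter. Let $X^{(k)}$ be the block diagonal part of $X$ for this partition. The map $X\mapsto X^{(k)}$ is a contraction, and it is multiplicative on lower triangular matrices.

Put $\cL_k(X)=\cL(X^{(k+1)}-X^{(k)})$. This is a direct sum of triangular truncations with at most $q\times q$ blocks, so $\|\cL_k\|\le\Lambda$ by Lemma \ref{lem:tri}. It commutes with left and right multiplication by matrices that are block diagonal at level $k$. By \eqref{fix},
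\begin{equation}\label{incr}
\Phi^{(0)}=I,\qquad\Phi^{(k+1)}-\Phi^{(k)}=-\cL_k(Y)=O(\gamma).
\end{equation}
As $\psi_i^{(k)}=\phi_i^{(k)}(\Phi_{ii}^{(k)})^{-1}$ and the inverses have norm at most $2$, also $\psi_i^{(k+1)}-\psi_i^{(k)}=O(\gamma)$.

A \emph{corner} of a matrix is the submatrix with rows after $t$ and columns up to $t$, for some $t$. By \eqref{fix}, all corners of $\Phi$ are $O(\gamma^2)$. Among bounded lower triangular matrices, this property passes to products and to bounded inverses, by the $2\times2$ block formulas. It also passes from $X$ to $X^{[i]}$, since each corner is multiplied on both sides by diagonal contractions. If $X$ and $X'$ have this property, then for every $M$ and $k$,
\begin{equation}\label{pinch}
(X^\top MX')^{(k)}=(X^{(k)})^\top M^{(k)}X'^{(k)}+O(\gamma^2\|M\|).
\end{equation}
Indeed, the columns of $X$ and $X^{(k)}$ in one interval differ by part of a corner. This proves \eqref{pinch} on each diagonal block, and the norm of a block diagonal matrix is the largest norm of its blocks.

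\medskip
\textbf{(c) Scales beyond a player's horizon.} Let $k_i$ be the least $k\ge0$ with $q^{k+2}\ge\min\{T,1/(1-\delta_i)\}$. We claim that
\begin{equation}\label{top}
\Phi_{i\bullet}^{(k)}=\Phi_{i\bullet}^{(k_i)}+O(\gamma)\qquad\text{for all }k\ge k_i .
\end{equation}
By \eqref{incr} and contractivity, it suffices to show that $\Phi_{i\bullet}-\Phi_{i\bullet}^{(k_i+2)}=O(\gamma^2)$. This difference is zero if $q^{k_i+2}\ge T$. Otherwise $\delta_i^{\,q^{k_i+2}}\le e^{-1}$, and we partition $Y_{i\bullet}$ at level $k_i+2$. For $b>a$, its $(a,b)$ block is obtained from that of $Y_{i\bullet}^{[i]}$ by multiplying the $(s,t)$ entry by $\delta_i^{t-s}$. This amounts to multiplication by two diagonal matrices, so the block is $O(e^{-(b-a-1)}\gamma^2)$ by \eqref{Ysmall}. Summing over the block diagonals shows that the block upper part of $Y_{i\bullet}$ is $O(\gamma^2)$. The whole matrix and its block diagonal are $O(\gamma^2)$ as well. Hence so is its block lower part, which equals $\Phi_{i\bullet}^{(k_i+2)}-\Phi_{i\bullet}$. This proves \eqref{top}.

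On an interval of level $k\le k_i$, the weights $\delta_i^t$ vary by a factor $1+O(1/q)$. To see this, note that either $k_i=0$, or $q^{k_i}(1-\delta_i)<1/q$. Since $1/q=O(\gamma^2)$,
\begin{equation}\label{flat}
(X^{[i]})^{(k)}=X^{(k)}+O(\gamma^2\|X\|),\qquad W_i^{(k)}=\widetilde W_i^{(k)}+O(\gamma^4)\qquad(k\le k_i).
\end{equation}

The matrix $\Delta_iZ_{ii}$ is symmetric and upper triangular, so it is block diagonal. Thus $Z_{ii}=I+O(\gamma^2)$ by \eqref{Ysmall}, and $(\Phi_{ii}^{[i]})^\top\Phi_{ii}=I+O(\gamma^2)$. By \eqref{pinch} and \eqref{flat}, $(\Phi_{ii}^{(k)})^\top\Phi^{(k)}_{ii}=I+O(\gamma^2)$ for $k\le k_i$. Together with \eqref{top}, this gives
\begin{equation}\label{orth}
\|\Phi_{ii}^{(k)}\|\le1+O(\gamma),\qquad\|(\Phi_{ii}^{(k)})^{-1}\|\le1+O(\gamma)\qquad\text{for all }k.
\end{equation}

\medskip
\textbf{(d) The tangent bound.} For $k<k_i$, equations \eqref{incr}, \eqref{pinch} and \eqref{flat} give
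\[
Y_{ij}^{(k+1)}=(\psi_i^{(k)})^\top\widetilde W_i^{(k+1)}\phi_j^{(k)}+O(\gamma^3).
\]
Applying $\cL_k$, we obtain
\begin{equation}\label{step}
\Phi_{ij}^{(k+1)}-\Phi_{ij}^{(k)}=-(\psi_i^{(k)})^\top\cL_k(\widetilde W_i)\,\phi_j^{(k)}+O(\gamma^2).
\end{equation}
Moreover, $\|\cL_k(\widetilde W_i)\|=\|\cL_k(\widetilde W_i-\frac12\gamma^2I)\|\le\frac12\Lambda\gamma^2$. Define
\[
p_k=\max_j\big\|\col\big(\Phi_{ij}^{(\min\{k,k_i\})}:i\ne j\big)\big\|.
\]
Then $p_0=0$ and $p_k=O(1)$. By \eqref{top} and \eqref{orth}, both $\|\phi_j^{(k)}\|$ and $\|\psi_j^{(k)}\|$ are at most $(1+p_k^2)^{1/2}+O(\gamma)$. From $k$ to $k+1$, each of the $N-1$ blocks in the definition of $p_k$ either stays fixed or changes according to \eqref{step}. Hence
\[
p_{k+1}\le p_k+\tfrac12\sqrt{N-1}\,\Lambda\gamma^2(1+p_k^2)+O(\gamma^2).
\]
Since $\arctan$ is increasing and concave on $[0,\infty)$,
\[
\arctan p_{k+1}\le\arctan p_k+\tfrac12\sqrt{N-1}\,\Lambda\gamma^2+O(\gamma^2).
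\]
The sequence is constant from $\bar k=\max_ik_i$ on, and $\bar k\le\ln T_e/\ln q=O(1/\gamma)$. Summation gives $\arctan p_{\bar k}\le\theta+O(\gamma)$. Since $\Phi^{(k)}=\Phi$ for large $k$, we conclude for small $\gamma$ that
\begin{equation}\label{final}
\|\col(\Phi_{ij}:i\ne j)\|\le\tan\theta+O(\gamma),\quad
\|\Phi_{jj}^{-1}\|\le1+O(\gamma),\quad
\|\Phi\|\le\sqrt N\sec\theta+O(\gamma).
\end{equation}

\medskip
\textbf{(e) Removal of the temporary assumptions.} Choose $\gamma_0$ so small that \eqref{Ysmall} gives $\|H_t-I\|\le\frac12$ and the bounds in \eqref{final} are strictly smaller than those in \eqref{boot}. Replace each $Q^i$ by $\tau Q^i$, where $\tau\in[0,1]$. Consider the set of $\tau$ for which the invertibility condition and \eqref{boot} hold. It contains $0$, and it is open by \eqref{final}.

The set is also closed. At a limit point, $H_T$ is continuous in $\tau$, so $\|H_T-I\|\le\frac12$ there. Then $H_{T-1}$ is defined and continuous at that point and obeys the same bound, and so on down to $H_1$. Thus $\Phi$ is continuous there and satisfies \eqref{boot}.

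The set therefore contains $\tau=1$, and \eqref{Ysmall} proves (i). If all players except $j$ follow the FNE, then $u=\phi_jv^j=\psi_ju^j$. Hence \eqref{final} proves (ii).
\end{proof}

\section{Proof of Theorem \ref{thm:above}}\label{app:B}
\begin{proof}
We work with a parameter $h\downarrow0$, to which $O(\cdot)$ and $o(\cdot)$ refer. Parts (a)--(e) construct an undiscounted game with
\begin{equation}\label{goal}
\gamma_\infty^2\le(2+o(1))h,\qquad\ln T_0=(1+o(1))\frac{\pi^2}{2h}.
\end{equation}
Part (f) treats longer horizons and discounting.

\textbf{Notation.} A power series $f(z)=\sum_{k\geq0}f_kz^k$ with real coefficients acts on sequences by $(fu)_t=\sum_kf_ku_{t-k}$. For scalar $f$ we put $(f^\top u)_t=\sum_kf_ku_{t+k}$. A \emph{stage form} and its \emph{symbol} are
\[
\cA[u]_t=\sum_{a,b\ge0}u_{t-a}^\top\cA_{ab}u_{t-b},\qquad
\widehat\cA(z)=\sum_{a,b\ge0}\bar z^az^b\cA_{ab}\quad(|z|=1),
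\]
where the real $2\times2$ matrices $\cA_{ab}=\cA_{ba}^\top$ are absolutely summable.

Any two nonnegative stage forms with finitely many coefficients are the output costs of a game \eqref{sys}, \eqref{cost}. Indeed, let $y^i_t$ be the square root of the $i$-th coefficient matrix applied to $\col(u_t,u_{t-1},\dots)$. Let $y_t=\col(y_t^1,y_t^2)$, and let $Q^i$ be the projection onto $y^i_t$. This system has a finite impulse response. With $R=I$, its $\gamma_\infty^2$ is the largest norm attained by the two symbols.

\medskip
\textbf{(a) A family of stage forms.} Define $n_1<n_2<n_3$ by
\[
\frac h\pi\ln n_1=\frac\pi2-h^{3/10},\qquad h^{5/4}\ln\frac{n_2}{n_1}=h^{3/10}-2h,\qquad n_3=\frac{n_2}{h^2}.
\]
Thus $\ln n_3=(1+o(1))\pi^2/(2h)$. With $\rho_k=1-1/n_k$, put
\[
\sigma_1(z)=-\frac h\pi\log(1-\rho_1z),\qquad
\sigma_2(z)=h^{5/4}\log\frac{1-\rho_1z}{1-\rho_2z},\qquad
\sigma_3(z)=\frac{4hz}{n_3(1-\rho_3z)}.
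\]
These functions vanish at $0$, and $\sigma_1(1)+\sigma_2(1)=\pi/2-2h$. For $k=1,2,3$, fix a smooth nondecreasing function $\chi_k$, independent of $h$, that equals $0$ for $s\le k/4$ and $1$ for $s\ge(k+1)/4$. For $s\in[0,1]$ define
\begin{gather*}
\sigma=\sum_{k=1}^3\chi_k(s)\sigma_k,\qquad\kappa=h\chi_1(s)+h^{41/40}s,\qquad
\Theta(\sigma)=\begin{bmatrix}\cos\sigma&-\sin\sigma\\ \sin\sigma&\cos\sigma\end{bmatrix},\\
d=\kappa+(1-\kappa)\cos^2\sigma,\qquad g=-(1-\kappa)\sin\sigma\cos\sigma,\\
\nu=\frac gd,\qquad\omega=\frac{1+\kappa-d}d,\qquad\Gamma=\sqrt d\;\Theta(-\sigma).
\end{gather*}
A superscript $s$ displays the dependence on $s$ when needed. Direct multiplication and the determinant give
\begin{equation}\label{ident}
\Theta(\sigma)^\top\diag(1,\kappa)\Theta(\sigma)=\begin{bmatrix}d&g\\g&1+\kappa-d\end{bmatrix},\qquad d^2+g^2=(1+\kappa)d-\kappa .
\end{equation}
With $v=\Gamma u$, define
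\begin{equation}\label{forms}
\begin{aligned}
(1-\kappa)\cA^{1,s}[u]_t&=(v^1_t)^2+v^2_t\,(2\nu v^1+\omega v^2)_t,\\
(1-\kappa)\cA^{2,s}[u]_t&=(v^2_t)^2+v^1_t\,(-2\nu v^2+\omega v^1)_t.
\end{aligned}
\end{equation}
Note that $\Gamma(0)=I$, $\nu(0)=0$ and $\omega(0)=\kappa$. For $s\le1/4$ these forms involve only $u_t$, and $\cA^{i,0}[u]_t=(u_t^i)^2$.

We check that the forms are well defined and bound their coefficients. Let $n_0=4n_3$. On the disc $|z|\le e^{1/n_0}$ we have $\re(1-\rho_kz)\ge1/(2n_k)$. Hence $\im\sigma=O(h)$ and $|\re\sigma_1|\le\pi/2-h^{3/10}+h$ there. For $s\le1/2$, it follows that $\cos^2(\re\sigma)$ is at least a constant times $h^{3/5}$. For $s\ge1/2$, we have $\kappa\ge h$. Since $\re\cos^2\sigma\ge\cos^2(\re\sigma)-\sinh^2(\im\sigma)$, in both cases $\re d\ge h/2$. Thus $\Gamma$, $\Gamma^{-1}$, $\nu$ and $\omega$ are analytic on this disc.

Let $f$ be an entry of one of them, or a derivative of such an entry of order at most three in $s$. The chain rule gives $|f(0)|=O(1)$ and $|f'|\le h^{-O(1)}\sum_k|\sigma_k'|$. The integral of each $|\sigma_k'|$ over the boundary circle is $O(h\ln n_3)=O(1)$. By Lemma \ref{lem:hardy}, $\sum_k|f_k|e^{k/n_0}\le h^{-O(1)}$. This weighted norm is submultiplicative, and $\sup_s|c(s)|\le\int_0^1(|c|+|c'|)\,ds$ for every smooth $c$. We therefore find $\beta_{ab}$ and $\beta\ge1$ with
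\begin{equation}\label{env}
\sup_s\|\partial_s^m\cA^{i,s}_{ab}\|\le\beta_{ab}\quad(m=0,1,2),\qquad\sum_{a,b}\beta_{ab}e^{(a+b)/n_0}\le\beta\le h^{-O(1)}.
\end{equation}
Likewise, we may assume $\sum_k\sup_s\|f_k\|e^{k/n_0}\le\beta$ for $f=\Gamma,\partial_s\Gamma,\Gamma^{-1},\nu,\omega$.

\medskip
\textbf{(b) The symbols are small and increasing.} Let $W^{i,s}=\widehat\cA^{i,s}-\widehat\cA^{i,0}$. We prove that, on $|z|=1$,
\begin{equation}\label{mono}
\partial_sW^{i,s}\succeq h^2I,\qquad\|W^{i,1}\|\le(2+o(1))h.
\end{equation}
The second form in \eqref{forms} is the first one evaluated at $(u^2,-u^1)$, because rotations commute with $\Gamma$. So it suffices to treat $i=1$. In this part, $x$ and $y$ denote the real and imaginary parts of $\sigma$. We have $(1-\kappa)W^{1,s}=\kappa I+E(x,y,\kappa)$, where
\[
E=\Theta(-\sigma)^*(F-F^0)\Theta(-\sigma),\quad
F=|d|\begin{bmatrix}1&\bar\nu\\ \nu&\re\omega\end{bmatrix},\quad
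F^0=\Theta(\sigma)^*\diag(1,\kappa)\Theta(\sigma).
\]

By \eqref{ident}, $F=F^0$ at $y=0$. The diagonal entries of both matrices are even in $y$. Their $(2,1)$ entries are
\[
F_{21}=g\,\frac{|d|}d,\qquad F^0_{21}=-\tfrac12(1-\kappa)\sin2x+\tfrac\ii2(1+\kappa)\sinh2y .
\]
Use $\partial_\sigma d=2g$ and $\partial_\sigma g=1+\kappa-2d$. At $y=0$ they give
\[
\partial_y(F_{21}-F^0_{21})=\ii\big(1+\kappa-2d-2g^2/d\big)-\ii(1+\kappa)=-2\ii(1+\kappa-\kappa/d).
\]
Put $d_0=\kappa+(1-\kappa)\cos^2x$ and $\cJ=\left[\begin{smallmatrix}0&\ii\\-\ii&0\end{smallmatrix}\right]$. Since $\cJ$ commutes with rotations,
\[
E=2y\cJ+E_1,\qquad E_1=2y\kappa(1-1/d_0)\cJ+y^2E_2(x,y,\kappa).
\]

To bound $E_2$, extend $E$ holomorphically in $(x,y,\kappa)$ by reading $\bar\sigma$ as $x-\ii y$ and $|d|$ as $\sqrt{d_+d_-}$, where $d_\pm$ is $d$ evaluated at $x\pm\ii y$. Consider the complex polydisc about $(x,0,\kappa)$ with radii $c\sqrt{d_0}$, $c\sqrt{d_0}$, $cd_0$, for a small absolute constant $c$. On it, $|d_\pm-d_0|\le d_0/2$, where $d_0$ is taken at the center. So $E=O(1)$ there, and $E_2=O(1/d_0)$ by the maximum principle. Along our family, $y,\kappa=O(h)$ and $d_0\ge h$, so $(x,y,\kappa)$ lies in the polydisc of half these radii. Cauchy's estimates give
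\begin{equation}\label{cauchy}
\partial_xE_1=O\big(h|y|d_0^{-3/2}\big),\qquad\partial_yE_1=O(h/d_0),\qquad\partial_\kappa E_1=O(|y|/d_0).
\end{equation}

Let a dot denote the derivative in $s$. We claim that
\begin{equation}\label{Edot}
\dot E=2\dot\chi_1(\im\sigma_1)\cJ+O(h^{21/20}).
\end{equation}
On the unit circle, $|1-\rho z|^2=(1-\rho)^2+\rho|1-z|^2$. This yields the following bounds. Everywhere, $\sigma_1=O(1)$, $\sigma_2=O(h^{3/10})$, $\im\sigma_2=O(h^{5/4})$ and $\sigma_3=O(h)$. If $|1-z|\ge h/n_1$, then $\sigma_2=O(h^{5/4}\ln(1/h))$. If $|1-z|\ge h/n_2$, then $\sigma_3=O(h^2)$. If $|1-z|<h/n_k$ with $k\in\{1,2\}$, then $\sigma_k=\sigma_k(1)+O(h^2)$. Also $\dot\kappa=O(h)$. We distinguish three cases, and $\dot\chi_1=0$ in the last two.

\emph{Case 1: $s\le1/2$ or $|1-z|\ge h/n_1$.} Here $\sigma=\chi_1\sigma_1+O(h^{6/5})$ and $\dot\sigma=\dot\chi_1\sigma_1+O(h^{6/5})$. So $1/d_0=O(h^{-3/5})$, $\dot x=O(1)$ and $\dot y=O(h)$. By \eqref{cauchy}, $\dot E_1=O(h^{11/10})$, and \eqref{Edot} follows.

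\emph{Case 2: $s>1/2$ and $|1-z|<h/n_1$, and in addition $s\le3/4$ or $|1-z|\ge h/n_2$.} Here $y,\dot y=O(h^{5/4})$ and $\dot x=O(h^{3/10})$. By \eqref{cauchy} and $d_0\ge h$,
\[
\dot E=O(h^{1+5/4-3/2+3/10})+O(h^{5/4})=O(h^{21/20}).
\]

\emph{Case 3: $s>3/4$ and $|1-z|<h/n_2$.} Here $\sigma=\pi/2+O(h)$, $\dot\sigma=O(h)$ and $h\le\kappa\le2h$. Consider the polydisc about $(x,y,\kappa)$ with all radii $h/2$. On it, $c_\pm:=\cos(x\pm\ii y)=O(h)$, $d_\pm=\kappa+O(h^2)$ and $\sqrt{d_+/d_-}=1+O(h)$. Therefore $\sqrt{d_+/d_-}+\sqrt{d_-/d_+}=2+O(h^2)$, and both $F$ and $F^0$ equal
\[
\begin{bmatrix}\kappa&-c_-\\-c_+&1\end{bmatrix}+O(h^2).
\]
So $E=O(h^2)$ on the polydisc, its first derivatives at the center are $O(h)$, and $\dot E=O(h^2)$.

This proves \eqref{Edot}, and hence
\[
\partial_s\big[(1-\kappa)W^{1,s}\big]=\dot\chi_1\big(hI+2(\im\sigma_1)\cJ\big)+h^{41/40}I+O(h^{21/20}).
\]
Since $|\im\sigma_1|\le h/2$, the matrix in parentheses lies between $0$ and $2hI$. The right side is thus at least $h^2I$, and its integral over $[0,1]$ is at most $(2+o(1))hI$. As $W^{1,0}=0$, we get $W^{1,s}\succeq0$. Since $\dot\kappa\ge0$, both parts of \eqref{mono} follow.

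\medskip
\textbf{(c) A time-invariant output cost.} Put
\[
M=\lceil n_0\beta/h^3\rceil,\quad n=M\beta/h^3,\quad\mu=1-1/n,\quad s_k=1-\mu^k,\quad c_k=s_{k+1}-s_k=\mu^k/n,
\]
and let $T_0=\lceil n/h^2\rceil$. Then $T_0$ satisfies \eqref{goal}, and $\mu^{T_0}\le e^{-1/h^2}$. Define the stage form
\[
\ell^i[u]_t=\sum_{k\ge0}\big(\cA^{i,s_{k+1}}-\cA^{i,s_k}\big)[u]_{t-k}.
\]
A delay does not change a symbol, so $\widehat\ell^{\,i}=W^{i,1}$. Write $s(t)=s_{T_0-t+1}$. If $u_t=0$ for $t\le0$, the sum over $k$ telescopes to
\begin{equation}\label{tele}
\sum_{t=1}^{T_0}\big((u^i_t)^2+\ell^i[u]_t\big)=\sum_{t=1}^{T_0}\cA^{i,s(t)}[u]_t=:\cS_0^i(u).
\end{equation}

We claim that every finitely supported $u$ satisfies
\begin{equation}\label{gard}
\ell^i[u]_t\ge\frac{h^2}2\sum_{k\ge0}c_k\|u_{t-k}\|^2.
\end{equation}
The proof freezes coefficients, as in G{\aa}rding's inequality \cite{Garding}. Let $D^k=(\cA^{i,s_{k+1}}-\cA^{i,s_k})/c_k$ for $k\ge0$, and $D^k=\partial_s\cA^{i,s}|_{s=0}$ for $k<0$. By \eqref{env} and \eqref{mono},
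\[
\widehat D^k\succeq h^2I,\qquad\|D^k_{ab}\|\le\beta_{ab},\qquad\|D^k_{ab}-D^m_{ab}\|\le\beta_{ab}(|k-m|+1)/n.
\]
Put $w_k=\sqrt{c_k}\,u_{t-k}$ for $k\ge0$ and $w_k=0$ for $k<0$. For $k<0$, the only nonzero coefficient of $D^k$ is $D^k_{00}$. Hence
\[
\ell^i[u]_t=\sum_{k\in\mathbb Z}\sum_{a,b}\mu^{-(a+b)/2}\,w_{k+a}^\top D^k_{ab}w_{k+b}.
\]

Let $w^m$ be $w$ set to zero outside $[m,m+M)$. Parseval's identity gives
\[
\sum_{k,a,b}(w^m_{k+a})^\top D^m_{ab}w^m_{k+b}\ge h^2\|w^m\|^2.
\]
Sum over $m\in\mathbb Z$ and divide by $M$. The result is $\sum_{k,a,b}w_{k+a}^\top\widetilde D^k_{ab}w_{k+b}\ge h^2\|w\|^2$. Here $\widetilde D^k_{ab}=M^{-1}\sum_mD^m_{ab}$, summed over those $m$ for which $[m,m+M)$ contains $k+a$ and $k+b$. There are $\max\{M-|a-b|,0\}$ such $m$, and each has $|k-m|+1\le M+a$. Therefore
\[
\|\widetilde D^k_{ab}-\mu^{-(a+b)/2}D^k_{ab}\|\le\beta_{ab}\Big(\frac{a+b}M+\frac{M+a}n+e^{(a+b)/n}-1\Big).
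\]
The right side does not depend on $k$. By \eqref{env}, its sum over $a,b$ is $O(\beta n_0/M+\beta M/n)=O(h^3)$. The Cauchy--Schwarz inequality in $k$ now gives $\ell^i[u]_t\ge(h^2-O(h^3))\|w\|^2$, which proves \eqref{gard}.

\medskip
\textbf{(d) An unforced trajectory.} In this part $s=1$, so $\kappa=(1+o(1))h$. Substitute $z=n_3/(n_3+w)$, where $w$ is within $1/10$ of $w_0=(3-4\ii)/5$. Then $|z|<1$, and uniformly in $w$,
\[
\frac{\sigma(z)-\pi/2-\ii\artanh\kappa}h\longrightarrow\frac4{1+w}-2-\ii .
\]
The limit has a simple zero at $w_0$. By Hurwitz's theorem there is $\lambda=1-(w_0+o(1))/n_3$ with $\sigma(\lambda)=\pi/2+\ii\artanh\kappa$. At this point $\cos^2\sigma=-\kappa^2/(1-\kappa^2)$, so $d=\kappa/(1+\kappa)$. Using \eqref{ident}, we obtain
\begin{equation}\label{mode}
\nu(\lambda)^2=-1,\qquad\omega_*:=\omega(\lambda)=\kappa^{-1}+1+\kappa,\qquad\frac{1-|\lambda|^2}{|1-\lambda^2|}\longrightarrow\frac35.
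\end{equation}

For $\alpha\in\mathbb C$, let $v_t=\re\big(\alpha\lambda^{t-1}\col(1,\nu(\lambda))\big)$ for $t\ge1$ and $v_t=0$ for $t\le0$. Let $\zeta=\Gamma^{-1}v$. At all times $t\ge1$,
\begin{equation}\label{eig}
\nu^\top v^2=-v^1,\qquad\nu^\top v^1=v^2,\qquad\omega^\top v^i=\omega_*v^i.
\end{equation}
Put $\cS^i(u)=\sum_{t\ge1}\cA^{i,1}[u]_t$. We write $\cS^i(\cdot,\cdot)$ and $\cS_0^i(\cdot,\cdot)$ for the associated symmetric bilinear forms, and $j$ for the player other than $i$. For a summable sequence $w$ supported on $t\ge1$, \eqref{forms} gives
\[
(1-\kappa)\cS^1(w,\zeta)=\big\langle(\Gamma w)^1,v^1+\nu^\top v^2\big\rangle+\big\langle(\Gamma w)^2,\nu v^1+\tfrac12(\omega+\omega^\top)v^2\big\rangle.
\]
The first term vanishes by \eqref{eig}. For player 2, the corresponding term contains $v^2-\nu^\top v^1$ and also vanishes. Thus
\begin{equation}\label{mult}
\cS^i(w,\zeta)=\sum_{t\ge1}(\Gamma w)^j_t\,\xi^i_t,\qquad
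\xi^i=\frac{(-1)^{j}\nu v^i+\frac12(\omega+\omega_*)v^j}{1-\kappa}.
\end{equation}
Taking $w=\zeta$ and using \eqref{eig} again gives $(1-\kappa)\cS^i(\zeta)=\omega_*\|v^j\|^2-\|v^i\|^2$. Summing geometric series,
\[
\|v^i\|^2=\frac12\Big(\frac{|\alpha|^2}{1-|\lambda|^2}+(-1)^{j}\re\frac{\alpha^2}{1-\lambda^2}\Big).
\]

We now let $\alpha$ depend linearly on $p=\col(p^1,p^2)\in\mathbb R^2$ by
\[
\alpha=\alpha_0(X+\ii Y),\quad X=p^1+2p^2,\quad Y=2p^1+p^2,\quad
\alpha_0^2=-\frac{10(1-|\lambda|^2)}{\omega_*}\cdot\frac{1-\lambda^2}{|1-\lambda^2|}.
\]
Then $\zeta=\zeta(p)$ and $\xi^i=\xi^i(p)$ are linear in $p$. By \eqref{mode},
\begin{equation}\label{energy}
\cS^1(\zeta(p))=8X^2+2Y^2+o(\|p\|^2),\qquad\cS^2(\zeta(p))=2X^2+8Y^2+o(\|p\|^2).
\end{equation}
We have $|\alpha_0|^2=O(h/n_3)$ and $\omega_*=O(1/h)$. We also have $|\lambda|\le e^{-2/n_0}$ and $\mu^{-1}\le e^{1/n_0}$. With the coefficient bounds of part (a), these give
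\begin{equation}\label{decay}
\|\zeta_1(p)\|+|\xi^i_1(p)|=o(\|p\|),\qquad\sum_{t\ge1}\mu^{-t}\big(\|\zeta_t(p)\|+|\xi^i_t(p)|\big)\le e^{O(1/h)}\|p\|.
\end{equation}

\medskip
\textbf{(e) The singular stage.} For $w=(w_1,\dots,w_{T_0})$, extended by zero, define the bilinear form
\[
r^i(w,p)=\sum_{t=1}^{T_0}(\Gamma^{s(t)}w)^j_t\,\xi^i_t(p)-\cS^i_0(w,\zeta(p)).
\]
By \eqref{mult}, this expression becomes zero if $s(t)$ is replaced by $1$ and the sums run over all $t\ge1$. For $t\le T_0$ we have $1-s(t)\le\mu^{T_0-t}$, and for $t>T_0$ we have $1\le\mu^{T_0-t}$. Comparing the two expressions term by term, and using \eqref{env} and \eqref{decay}, we get
\begin{equation}\label{res}
\begin{aligned}
|r^i(w,p)|&\le\max_t\|w_t\|\sum_{t\ge1}\mu^{T_0-t}\Big(\beta|\xi_t^i|+\sum_{a,b}\beta_{ab}\|\zeta_{t-b}\|\Big)\\
&\le\epsilon\,\|p\|\max_t\|w_t\|,\qquad\text{where }\epsilon=\mu^{T_0}e^{O(1/h)}.
\end{aligned}
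\end{equation}
Since $\mu^{T_0}\le e^{-1/h^2}$, it follows that $r^i(\zeta(p),p)=o(\|p\|^2)$, with $\zeta$ restricted to $t\le T_0$. The same comparison gives $\cS_0^i(\zeta(p))=\cS^i(\zeta(p))+o(\|p\|^2)$.

Let $\bar\ell^i$ be $\ell^i$ with all coefficients that involve a delay of at least $T_0$ set to zero. For $\tau\in[0,1]$ and $t'=t-T_0+1$, define
\[
\ell^i_\tau[u]_t=\bar\ell^i[u]_t+2\tau\,r^i\big((u_{t'},\dots,u_t),u_{t'}\big)+h^2\|u_{t'}\|^2+h^2\|u_{t'}+u_{t-2T_0}\|^2 .
\]
This stage form is nonnegative. Indeed, by \eqref{gard} its first term is at least $\frac12h^2c_{T_0}\sum_{k=t'}^t\|u_k\|^2$. Since $\epsilon^2\le\frac12h^4c_{T_0}$ for small $h$, the first and third terms dominate the second.

Its symbol differs from $W^{i,1}$ by $O(h^2)$. The deleted coefficients of $\ell^i$ have total norm at most $\sum_{a,b}\beta_{ab}\mu^{T_0-a-b}\le\beta\mu^{T_0}$. The term $r^i$ contributes $O(\epsilon)$ by \eqref{res}, and the last two terms contribute at most $5h^2$. By \eqref{mono}, the forms $\ell^1_\tau,\ell^2_\tau$ therefore define a game with a finite impulse response that satisfies \eqref{goal}.

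Consider its $T_0$-stage game. Let all inputs before stage $1$ be zero, except for $u_{-T_0}=\bar u$. By \eqref{tele},
\[
2J^i=\cS_0^i(u)+2\tau r^i(u,u_1)+h^2\|u_1\|^2+h^2\|u_1+\bar u\|^2,
\]
where $u=(u_1,\dots,u_{T_0})$. Substitute $u=w+\tau\zeta(u_1)$. The definition of $r^i$ gives
\begin{equation}\label{J}
\begin{aligned}
2J^i={}&\sum_{t=1}^{T_0}\Big(\cA^{i,s(t)}[w]_t+2\tau(\Gamma^{s(t)}w)^j_t\,\xi^i_t(u_1)\Big)\\
&+\tau^2\Big(\cS_0^i(\zeta(u_1))+2r^i(\zeta(u_1),u_1)\Big)+h^2\|u_1\|^2+h^2\|u_1+\bar u\|^2.
\end{aligned}
\end{equation}

We solve this game backward. For $t\ge2$, the vector $\tilde v_t=(\Gamma^{s(t)}w)_t$ is $u_t$ plus a linear function of earlier inputs. Since $\nu(0)=0$, the $t$-th summand in \eqref{J} has the form
\[
\frac{(\tilde v^i_t)^2}{1-\kappa^{s(t)}}+\tilde v_t^j\cdot(\text{a function of }u_1,\dots,u_{t-1},u_t^j).
\]
The earlier summands and the second line of \eqref{J} do not depend on $u_t,\dots,u_{T_0}$. Suppose that the later summands vanish under the equilibrium strategies, after every history. Then the unique best choice of player $i$ at stage $t$ is $\tilde v^i_t=0$. When both players make this choice, the $t$-th summand vanishes for both. By induction, the equilibrium strategies at stages $2,\dots,T_0$ are unique, and
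\begin{equation}\label{piv}
H_t=(1-\kappa^{s(t)})^{-1}I\qquad(2\le t\le T_0).
\end{equation}

At stage $1$, only the first summand and the second line of \eqref{J} remain. By \eqref{decay}, the first summand is $(u_1^i)^2+o(\|u_1\|^2)$. By \eqref{energy}, the two first-order conditions are
\[
H_1(\tau)u_1=-h^2\bar u,\qquad H_1(\tau)=I+\tau^2\begin{bmatrix}16&20\\20&16\end{bmatrix}+o(1).
\]
The matrix $H_1(\tau)$ is continuous in $\tau$. Its determinant is $1+o(1)$ at $\tau=0$ and $17^2-20^2+o(1)<0$ at $\tau=1$. Fix a value of $\tau$ at which it is singular, and take $\bar u$ outside its range. The first-order conditions then have no solution. Hence the $T_0$-stage game has no FNE.

\medskip
\textbf{(f) Other horizons and discounting.} By time invariance, a stage matrix depends only on the number of remaining stages. For $T<T_0$, all stage matrices are therefore among those in \eqref{piv}, and the FNE is unique. For $T\ge T_0$, consider the history before stage $T-T_0+1$ whose only nonzero input is $u_{T-2T_0}=\bar u$. It arises from admissible initial data and past inputs. The remaining game is the one in part (e), so no FNE exists.

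For $\delta<1$, replace the transfer function $G(z)$ just constructed by $G(z/\sqrt\delta)$. Multiplying $u_t$ and $y_t$ by $\delta^{(t-1)/2}$ turns the discounted game for the new system into the undiscounted game for $G$, with the same stage matrices. Since $G$ is a polynomial of degree at most $2T_0$, the maximum principle shows that the gain grows by a factor of at most $\delta^{-T_0}$.

Finally, put $h=\gamma^2/(2+\eta/\pi^2)$. By \eqref{goal}, $\gamma^2\ln(T_0/h)\to\pi^2+\eta/2$ as $\gamma\to0$. For small $\gamma$ we thus have $\gamma^2\ln T_0\le\pi^2+\eta$ and $(1-\delta)T_0\le h$. The latter gives $\delta^{-T_0}=1+O(h)$, so $\gamma_\infty^2\le(2+o(1))h\le\gamma^2$. The matrices in \eqref{piv} satisfy $\|H_t-I\|\le(1+o(1))h\le\gamma^2$. This proves (i) and (ii).
\end{proof}

\end{document}
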